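\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[letterpaper,margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{procedure}{Procedure}
\def\qed{\rule{2mm}{2mm}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Sharp Control of Sign and Magnitude Errors in Fixed Sequence
Testing of Correlated Normal Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fixed sequence procedure tests ordered hypotheses, each at the full level
$\alpha$, until one is not rejected. We determine how much can be asserted about
the effects it finds, without changing any of its decisions. Suppose that each
two-sided rejection comes with the claim that the parameter has the observed
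sign and lies beyond \emph{one half} of its unadjusted confidence limit. For
jointly normal estimates, with variances known up to a common factor, we prove
that all these claims hold together with probability at least $1-\alpha$. The
level, the correlation matrix and the number of hypotheses are arbitrary. With
known variances the rule is exactly optimal: a nondecreasing nonnegative
function of the absolute statistic, used at every step, has this guarantee if
and only if it nowhere exceeds the half limit. For one-sided tests with
$\alpha<1/2$, we show that the average of the unadjusted limits and the
Hsu--Berger stepwise limits has simultaneous coverage. This holds in finite
samples also for $t$ limits with an unknown covariance matrix, and for sign
test limits under central symmetry. In the one-sided normal problem with known
variances, on samples where the sequence stops, these bounds dominate almost
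surely all monotone bounds that retain the rejections and are valid for every
correlation matrix.
\end{abstract}

\section{Introduction}

The rejection of a null hypothesis $\theta=0$ is seldom reported alone. It is
usually followed by a statement about the direction of the effect and by a
confidence limit for its size. Each addition is a further opportunity for
error. For a single parameter, one confidence interval protects all three
statements. For a stepwise multiple test, control of the familywise error rate
(FWER) protects only the first. Shaffer (1980) showed that the directions may
fail to be protected even under independence. She and Finner (1999) gave
conditions under which stepwise tests control the mixed directional FWER
(mdFWER), the probability of a false rejection or a wrong sign.

We study this question for the fixed sequence procedure (Maurer, Hothorn and
Lehmacher, 1995), which is widely used for ordered doses and endpoints in
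clinical trials. It tests $H_1,\ldots,H_n$ in turn at level $\alpha$ and stops
at the first failure. Grandhi, Guo and Romano (2016) asked whether directions
can be added to its two-sided version. They showed that this fails under
arbitrary dependence. They also showed that it succeeds for monotone likelihood
ratio families under independence and under several positive dependence
conditions. For normal statistics with unrestricted correlation their results
cover $n=2$.

For magnitudes, the existing methods involve a trade-off. Hsu and Berger (1999)
constructed simultaneous confidence bounds that reproduce the one-sided fixed
sequence test. Unless all hypotheses are rejected, however, their bound for a
rejected hypothesis is zero, however large the estimate is. The bounds of
Strassburger and Bretz (2008) and Guilbaud (2008) for other stepwise tests
behave in the same way. Schmidt and Brannath (2014) obtained informative bounds
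for the fixed sequence by withholding part of the level after each rejection,
which costs power for $H_2,\ldots,H_n$. Brannath, Kluge and Scharpenberg (2024)
extended this approach to graphical procedures, and noted that to their
knowledge the original tests allow no such bounds. Kluge and Brannath (2026)
treat group sequential designs. For independent, unordered estimates,
Benjamini, Madar and Stark (2013) designed simultaneous intervals that
determine signs more often than the conventional ones.

In this paper we show that, for jointly normal estimates, the fixed sequence
procedure supports claims of both sign and magnitude with no loss of power, and
we find the exact extent of these claims. If the unadjusted interval for a
rejected hypothesis is $(4,10)$, one may assert $\theta_i>2$. If it is
$(-7,-1)$, one may assert $\theta_i<-1/2$. The rule involves neither the
correlations nor $n$. Theorem \ref{thm:two} proves that it is valid and that,
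with known variances, no larger nondecreasing rule is valid for all $n$ and all
correlations. For one-sided tests, Theorem \ref{thm:one} gives a corresponding
result that also covers unknown covariance matrices and a nonparametric model.
Theorem \ref{thm:opt} proves its optimality in the normal model for each fixed
$n$, among monotone bounds and on samples where the sequence stops.

The factor $1/2$ has a geometric explanation. If two samples both lead to an
overstated magnitude, then the \emph{average} of their two noise vectors is
significant in some coordinate. An isoperimetric inequality shows that any set
of samples with this property is no more probable than a single tail.

Throughout, $X_i$ is an estimate of $\theta_i$ with standard error $s_i$, and
$T_i=X_i/s_i$. The order of the hypotheses is fixed in advance. We write $\Phi$
and $\varphi$ for the standard normal distribution function and density. Our
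basic model is the following.

\begin{assumption}[\textbf{Common scale}]\label{as:normal}
For $i=1,\ldots,n$,
\[
X_i=\theta_i+\sigma_i\xi Z_i,\qquad s_i=\sigma_iS .
\]
Here the $\sigma_i$ are positive constants, $Z\sim N(0,R)$ for an arbitrary,
possibly singular, correlation matrix $R$, and $(\xi,S)$ is a pair of positive
random variables independent of $Z$.
\end{assumption}

Let $F_0$ be the distribution function of $\xi Z_1/S$, which is the null
distribution of every $T_i$. The case $\xi=S=1$ is that of \emph{known
variances}. Taking $\xi=1$ and $\nu S^2\sim\chi^2_\nu$ gives $t$ tests of
arbitrary contrasts in a normal linear model. A random $\xi$ allows
multivariate $t$ and multivariate Cauchy noise.

Section 2 treats two-sided hypotheses, and Section 3 treats one-sided
hypotheses. Section 4 applies the results to a clinical trial, and Section 5
concludes. The proofs are in Section 6.

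\section{Signs and Magnitudes Under Arbitrary Correlation}

Consider $H_i:\theta_i=0$ against $\theta_i\ne0$. Let $0<\alpha<1$ and
$c=F_0^{-1}(1-\alpha/2)$. A \emph{reporting rule} is a nondecreasing function
$g:(c,\infty)\to[0,\infty)$.

\begin{procedure}[\textbf{Fixed sequence procedure with signs and
magnitudes}]\label{proc:two}
Begin with $i=1$. At step $i$:
\begin{itemize}
\item If $T_i>c$, reject $H_i$, claim $\theta_i>s_i\,g(|T_i|)$, and go to the
next step.
\item If $T_i<-c$, reject $H_i$, claim $\theta_i<-s_i\,g(|T_i|)$, and go to the
next step.
\item If $|T_i|\le c$, stop and make no claim about $\theta_i,\ldots,\theta_n$.
\end{itemize}
\end{procedure}

The rejections and the declared signs do not depend on $g$. The choice $g=0$
gives Procedure 2 of Grandhi, Guo and Romano (2016), and $g(t)=t-c$ reports the
unadjusted confidence limit nearest to zero. We call the probability that at
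least one claim is false the \emph{sign and magnitude familywise error rate}
(smFWER). False rejections and wrong signs both produce false claims, so
\[
\text{FWER}\le\text{mdFWER}\le\text{smFWER}.
\]
Our main result identifies the rules that control the largest of these rates.

\begin{theorem}\label{thm:two}
For Procedure \ref{proc:two} and every $0<\alpha<1$, the following hold.
\begin{itemize}
\item[(i)] Under Assumption \ref{as:normal}, if
\begin{equation}\label{eq:half}
g(t)\le\frac{t-c}{2}\qquad\text{for all }t>c,
\end{equation}
then $\mathrm{smFWER}\le\alpha$ for every $n$, $\theta$ and $R$.
\item[(ii)] Suppose that the variances are known and that \eqref{eq:half}
fails, so that $\Delta=\sup_{t>c}\{g(t)-(t-c)/2\}\in(0,\infty]$. Then the
supremum of the smFWER over $n$, $\theta$ and matrices $R$ with a common
correlation in $(0,1)$ is at least
\[
\Phi(\Delta-c)+\Phi(-\Delta-c)>\alpha .
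\]
\end{itemize}
\end{theorem}

Thus, with known variances, \eqref{eq:half} is necessary and sufficient for
control over all $n$ and $R$. The transition is abrupt. For $g(t)=\lambda(t-c)$
the worst-case smFWER equals $\alpha$ when $0\le\lambda\le1/2$, as is attained
at $\theta_1=0$, and it equals $1$ when $\lambda>1/2$. In particular, the
unadjusted limits for the rejected hypotheses have no simultaneous guarantee
that is uniform in $n$.

The weakest case of part (i), $g=0$, removes all conditions on the correlations
from the normal results of Grandhi, Guo and Romano (2016).

\begin{corollary}
Under Assumption \ref{as:normal}, the fixed sequence procedure with directional
decisions, which tests each hypothesis at level $\alpha$, strongly controls the
mdFWER at level $\alpha$.
\end{corollary}

Since part (i) is uniform in $\theta$, it also carries over to the usual large
sample tests. No condition on the size of the effects is needed.

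\begin{corollary}\label{cor:asy}
Fix $n$, and consider a sequence of experiments along which $\theta$ and
constants $\sigma_i>0$ may vary freely. Suppose that
$((X_i-\theta_i)/\sigma_i)_{i\le n}$ converges in distribution to $N(0,R)$ for
a correlation matrix $R$, and that each $s_i/\sigma_i\to1$ in probability. If
$c=\Phi^{-1}(1-\alpha/2)$ and \eqref{eq:half} holds, then
$\limsup\mathrm{smFWER}\le\alpha$.
\end{corollary}

\section{One-Sided Tests and Extensions Beyond a Common Scale}

Now consider $H_i:\theta_i\le0$ against $\theta_i>0$, with $0<\alpha<1/2$. Let
$\ell_i$ be an unadjusted lower confidence limit for $\theta_i$. Under
Assumption \ref{as:normal} we take $\ell_i=X_i-cs_i$, where from now on in this
section $c=F_0^{-1}(1-\alpha)$. We also allow two further models. The first
describes multiple endpoints, each with its own variance estimate. The second
requires no normality and no moments.

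\begin{assumption}[\textbf{Unknown covariance matrix}]\label{as:t}
$X\sim N(\theta,\Sigma)$, where $\Sigma$ is any covariance matrix with positive
diagonal. The matrix $W$ is independent of $X$ and has the Wishart distribution
with scale $\Sigma$ and an integer number $\nu\ge1$ of degrees of freedom. The
limits are $\ell_i=X_i-cs_i$, where $s_i^2=W_{ii}/\nu$ and $c$ is the upper
$\alpha$ quantile of $t_\nu$.
\end{assumption}

\begin{assumption}[\textbf{Central symmetry}]\label{as:sign}
The observations $V_1,\ldots,V_N\in\R^n$ are independent, and $V_k-\theta$ has
the same distribution as $\theta-V_k$ for each $k$. The limit $\ell_i$ is the
$(r+1)$th smallest of $V_{1i},\ldots,V_{Ni}$, where $r\ge0$ satisfies
$2^{-N}\sum_{k=0}^r\binom Nk\le\alpha$.
\end{assumption}

Let $m$ be the first index with $\ell_m\le0$, and put $m=n+1$ if there is none.
The fixed sequence test rejects $H_1,\ldots,H_{m-1}$. The bounds of Hsu and
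Berger (1999) are
\begin{equation}\label{eq:hb}
h=\begin{cases}
(0,\ldots,0,\ell_m,-\infty,\ldots,-\infty)&\text{if }m\le n,\\
(\min_k\ell_k,\ldots,\min_k\ell_k)&\text{if }m=n+1,
\end{cases}
\end{equation}
where $\ell_m$ is in position $m$.

\begin{procedure}[\textbf{Midpoint bounds}]\label{proc:one}
Report $\theta_i\ge L_i=(\ell_i+h_i)/2$ for $i=1,\ldots,n$. That is:
\begin{itemize}
\item If $m\le n$, then $L_i=\ell_i/2$ for $i<m$, $L_m=\ell_m$, and
$L_i=-\infty$ for $i>m$.
\item If all hypotheses are rejected, then $L_i=(\ell_i+\min_k\ell_k)/2$.
\end{itemize}
\end{procedure}

We always have $L\ge h$ coordinatewise. Moreover, $L_i>0$ exactly when the
fixed sequence test rejects $H_i$, and $L_i$ then increases strictly and without
bound in $\ell_i$.

\begin{theorem}\label{thm:one}
Let $0<\alpha<1/2$. Under any one of Assumptions \ref{as:normal}, \ref{as:t}
and \ref{as:sign}, Procedure \ref{proc:one} satisfies
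\[
\Pr(\theta_i\ge L_i\text{ for all }i)\ge1-\alpha
\]
for every $n$ and every $\theta\in\R^n$.
\end{theorem}

\begin{remark}\rm
The proof uses two facts about \eqref{eq:hb}: that $h\le\ell$, and that any two
possible values of $h$ are comparable coordinatewise. The theorem therefore
holds for every measurable $h$ with these properties. For example, a protocol
may list an increasing chain of vectors of margins, starting from
$(-\infty,\ldots,-\infty)$, and $h$ may be the last vector that $\ell$ clears.
This includes co-primary endpoints, and sequences that return to an endpoint to
test superiority after noninferiority.
\end{remark}

For one-sided tests, optimality holds for each fixed $n$, and against bounds
that may use all of the data. Let the variances be known, and scale so that
$X_i\sim N(\theta_i,1)$. Call a measurable map $M:\R^n\to[-\infty,\infty)^n$ a
\emph{competitor} if each $M_i$ is nondecreasing in every coordinate, and
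$M_i(x)\ge0$ whenever the fixed sequence test rejects $H_i$ at $x$. Call it
\emph{valid} over a class of distributions of $X-\theta$ if
$\Pr(\theta\ge M(X))\ge1-\alpha$ for all $\theta$ and all members of the class.

\begin{theorem}\label{thm:opt}
Let $M$ be a competitor. Let $x$ be a sample at which the sequence stops, in
the sense that $x_1,\ldots,x_{m-1}>c>x_m$ for some $m\le n$.
\begin{itemize}
\item[(i)] If $M$ is valid over all $N(0,R)$ with $R$ a nonsingular correlation
matrix, then $M(x)\le L(x)$ coordinatewise.
\item[(ii)] If $M$ is valid over all joint distributions with standard normal
marginals, then $M(x)\le h(x)$ coordinatewise.
\end{itemize}
\end{theorem}

Both $L$ and $h$ are competitors, and each is valid over the corresponding
class, so both inequalities are attained. Part (ii) accounts for the trade-off
described in the introduction. Monotone bounds that rely only on the marginal
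distributions cannot be informative at these samples unless they give up
rejections. By part (i), joint normality is worth exactly the passage from $h$
to $L$.

Finally, we show that among one-sided Bonferroni-based tests that use the whole
level, only the fixed sequence allows an unbounded rule of this kind. Suppose
that, for each nonempty $I\subseteq\{1,\ldots,n\}$, we are given nonnegative
weights $w_i(I)$, $i\in I$, with sum one. Suppose that $w_i(I)\le w_i(J)$
whenever $i\in J\subseteq I$. The associated sequentially rejective test
repeatedly rejects any $H_i$ with $X_i>\Phi^{-1}(1-\alpha w_i(I))$, where $I$
indexes the hypotheses not yet rejected. If all weights are $0$ or $1$, it is a
fixed sequence test. Equal weights give Holm's test.

\begin{proposition}\label{prop:split}
Suppose that some weight lies strictly between $0$ and $1$. Attach the claim
$\theta_i>g(X_i)$ to each rejection, where $g:(c,\infty)\to[0,\infty)$ is
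nondecreasing. If the probability of a false claim is at most $\alpha$ under
$X\sim N(\theta,R)$, for all $\theta$ and all correlation matrices $R$, then $g$
is bounded.
\end{proposition}

\section{Clinical Trial Example}

We return to the hypertension trial analyzed by Grandhi, Guo and Romano (2016,
Section 7). It has eight ordered two-sided hypotheses, of which the first four
compare doses D4, D3, D2 and D1 with placebo (P). We assume the usual normal
model with a pooled variance, so that Assumption \ref{as:normal} holds. The
reported $p$-values correspond to about 120 degrees of freedom, which gives
$c\approx1.98$ at $\alpha=0.05$. The Bonferroni critical value for eight
contrasts is about $2.78$.

\begin{table}[ht]
\caption{Lower limits for the dose effects, in units of their standard errors.
The unadjusted limits have no simultaneous guarantee.}\label{tab}
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
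\hline
Contrast & $T_i$ & Unadjusted & Bonferroni & \multicolumn{2}{c|}{Procedure 1}\\
 & & & & $g=0$ & $g(t)=(t-c)/2$\\
\hline
D4--P & $3.4434$ & $1.46$ & $0.66$ & $0$ & $0.73$\\
D3--P & $2.5085$ & $0.53$ & $-0.27$ & $0$ & $0.26$\\
D2--P & $2.3642$ & $0.38$ & $-0.42$ & $0$ & $0.19$\\
D1--P & $-0.3543$ & $-2.33$ & $-3.14$ & stop & stop\\
\hline
\end{tabular}
\end{center}
\end{table}

Table \ref{tab} shows the results. The fixed sequence procedure finds the three
highest doses effective. By Theorem \ref{thm:two}, the three directions and the
three positive limits in the last column hold jointly with confidence $95\%$.
No positive dependence has to be assumed. This matters here, because some of
the eight contrasts, such as D1--P and D4--D1, are negatively correlated. The
Bonferroni limits are lower for all three doses, although they also cover the
contrasts that the sequence does not reach.

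\section{Conclusions}

For jointly normal estimates with arbitrary correlations, a fixed sequence test
establishes the sign of each effect it finds, together with half of the
unadjusted confidence limit. No rejection is lost, and the half limit is optimal
in the senses of Theorems \ref{thm:two}(ii) and \ref{thm:opt}(i).

Two questions remain. Under Assumptions \ref{as:t} and \ref{as:sign} our finite
sample results are one-sided. For two-sided tests with separately estimated
variances we have only Corollary \ref{cor:asy}. Also, Theorem \ref{thm:two}(ii)
concerns one rule used at every step and for every $n$. It does not exclude
improvements of the two-sided rule that depend on the step or on $n$.

\section{Proofs}

Let $\gamma$ be the standard normal measure on $\R^n$. We use the following
classical results.
\begin{itemize}
\item \emph{Gaussian isoperimetry} (Sudakov and Tsirelson, 1974; Borell, 1975).
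For $c>0$, the open $c$-neighborhood of a Borel set $A$ has $\gamma$-measure at
least $\Phi(\Phi^{-1}(\gamma(A))+c)$.
\item \emph{Spherical isoperimetry} (L\'evy and Schmidt; see Ledoux, 2001,
Chapter 2). On a sphere with the uniform measure, a geodesic neighborhood of a
Borel set is at least as large as the neighborhood, of the same radius, of a cap
of equal measure.
\item \emph{Kleitman's theorem} (Kleitman, 1966). If $2r<N$, a subset of
$\{-1,1\}^N$ with Hamming diameter at most $2r$ has at most
$\sum_{k=0}^r\binom Nk$ elements.
\item \emph{Pr\'ekopa's theorem} (Pr\'ekopa, 1973). Marginals of log-concave
functions are log-concave.
\end{itemize}

In the next two lemmas, $c>0$ is arbitrary, and
\[
\beta=\Phi(-c),\qquad \kappa=\frac{\beta}{1-\beta}<1 .
\]
The first lemma is the standard passage from an isoperimetric inequality to an
isodiametric one.

\begin{lemma}\label{lem:anti}
If a Borel set $A\subseteq\R^n$ satisfies $\|z+z'\|\ge2c$ for all $z,z'\in A$,
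then $\gamma(A)\le\beta$.
\end{lemma}

\noindent{\sc Proof.} The open $c$-neighborhoods of $A$ and $-A$ are disjoint
and have equal measure. Hence $\Phi(\Phi^{-1}(\gamma(A))+c)\le1/2$.~\qed

\medskip

The second lemma is a version, conditional on a convex set, of the likelihood
ratio inequality behind Lemma 3 of Grandhi, Guo and Romano (2016). Inequality
\eqref{eq:slope} in its proof is a special case of the isoperimetric theorem of
Bakry and Ledoux (1996). We include a direct argument.

\begin{lemma}\label{lem:ratio}
Let $K\subseteq\R^n$ be nonempty, open and convex, let $u$ be a unit vector,
and let $t\in\R$. Put
\[
p=\gamma(\langle u,z\rangle<t-c\mid K),\qquad
q=\gamma(\langle u,z\rangle>t+c\mid K).
\]
If $p\le\beta$, then $p\le\kappa(1-q)$. If $p>\beta$, then $q\le\kappa(1-p)$.
\end{lemma}

\noindent{\sc Proof.} The assertions are immediate if $p=0$ or $q=0$, so assume
$p,q>0$. Let $F$ and $f$ be the distribution function and density of
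$\langle u,z\rangle$ under $\gamma(\cdot\mid K)$. By Pr\'ekopa's theorem,
$f/\varphi$ is log-concave. Fix $x$ with $0<F(x)<1$, and let $\lambda$ be the
slope of a supporting line of $\log(f/\varphi)$ at $x$. Then
$f(s)\le f(x)\varphi(s-\lambda)/\varphi(x-\lambda)$ for all $s$. Write
$v=x-\lambda$ and $y=\Phi^{-1}(F(x))$. Integration on each side of $x$ gives
\[
\Phi(y)\le f(x)\frac{\Phi(v)}{\varphi(v)},\qquad
\Phi(-y)\le f(x)\frac{\Phi(-v)}{\varphi(-v)} .
\]
The function $\Phi/\varphi$ is increasing. Using the first inequality if
$v\le y$ and the second if $v\ge y$, we obtain $f(x)\ge\varphi(y)$. Thus
$\Phi^{-1}\circ F$ has derivative at least one wherever $0<F<1$. Integration
over $[t-c,t+c]$ yields
\begin{equation}\label{eq:slope}
\Phi^{-1}(p)+\Phi^{-1}(q)\le-2c .
\end{equation}
Suppose that $p\le\beta$, so that $p=\Phi(b)$ with $b\le-c$. Since $\Phi$ is
log-concave, $\Phi(b)/\Phi(b+2c)$ is nondecreasing in $b$. By \eqref{eq:slope},
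\[
\frac{p}{1-q}\le\frac{\Phi(b)}{\Phi(b+2c)}\le\frac{\Phi(-c)}{\Phi(c)}=\kappa .
\]
If $p>\beta$, then \eqref{eq:slope} gives $q<\beta$, and the same argument
applies with $p$ and $q$ interchanged.~\qed

\bigskip

\noindent{\sc Proof of Theorem \ref{thm:two}}(i). A smaller $g$ gives weaker
claims, so we may take $g(t)=(t-c)/2$. Condition on $(\xi,S)$, and divide $X_i$
and $\theta_i$ by $\sigma_i\xi$. We obtain the same procedure for normal
estimates with unit variances, with critical value $cS/\xi$. Since
$E\{2\Phi(-cS/\xi)\}=\alpha$, it suffices to prove the following: if
$T_i=\theta_i+Z_i$ and $c>0$ is arbitrary, then $\mathrm{smFWER}\le2\beta$.

Changing the signs of some coordinates only changes $R$, so assume that all
$\theta_i\ge0$. Write $Z_i=\langle u_i,z\rangle$, where the $u_i$ are unit
vectors and $z\sim\gamma$. We ignore hyperplanes, which are null sets. At step
$i$, a negative claim is made if $Z_i<-c-\theta_i$, and it is always false. A
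positive claim is made if $Z_i>c-\theta_i$. It reads
$\theta_i>(\theta_i+Z_i-c)/2$, so it is true exactly when $Z_i<c+\theta_i$.
Accordingly, let $K_0=\R^n$ and
\begin{align*}
K_i&=K_{i-1}\cap\{c-\theta_i<Z_i<c+\theta_i\},&
U_i&=K_{i-1}\cap\{Z_i>c+\theta_i\},\\
B_i&=K_{i-1}\cap\{Z_i<c-\theta_i\},&
D_i&=K_{i-1}\cap\{Z_i<-c-\theta_i\}.
\end{align*}
The set $K_i$ is the event that the first $i$ steps all produce true claims. It
is open and convex, and may be empty. The sets $K_i$, $U_i$ and $B_i$ are
disjoint subsets of $K_{i-1}$. The event of a false claim is
$E=\bigcup_{i=1}^n(U_i\cup D_i)$.

Let $j$ be the first index with $\gamma(D_j)>\beta\gamma(K_{j-1})$. If there is
none, put $j=n+1$ and $D_{n+1}=\emptyset$. The index $j$ is not random. Define
\[
A=U_1\cup\cdots\cup U_{j-1}\cup D_j .
\]
We bound the measures of $A$ and of $E\setminus A$ separately.

\emph{Step 1: $\gamma(A)\le\beta$.} Let $z,z'\in A$. If both lie in $D_j$, then
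$\langle u_j,z+z'\rangle<-2c$. Otherwise, let $i<j$ be the smallest index such
that $U_i$ contains one of them, say $z$. Then $z'\in U_i\cup K_i$, and so
\[
\langle u_i,z+z'\rangle>(c+\theta_i)+(c-\theta_i)=2c .
\]
In both cases $\|z+z'\|>2c$, and Lemma \ref{lem:anti} applies.

\emph{Step 2: $\gamma(E\setminus A)\le\kappa(1-\gamma(A))$.} For $i<j$, the
first case of Lemma \ref{lem:ratio}, with $K=K_{i-1}$, $u=u_i$ and
$t=-\theta_i$, gives
\begin{equation}\label{eq:early}
\gamma(D_i)\le\kappa\,\gamma(B_i).
\end{equation}
This is trivial if $K_{i-1}$ is empty. If $j\le n$, put
$G=K_{j-1}\cap\{Z_j>c-\theta_j\}$. This set contains $U_j$, and it contains
$U_i$ and $D_i$ for all $i>j$. The second case of Lemma \ref{lem:ratio}, applied
at index $j$, gives
\begin{equation}\label{eq:late}
\gamma(G)\le\kappa\,\gamma(K_{j-1}\setminus D_j).
\end{equation}
If $j=n+1$, put $G=\emptyset$, so that \eqref{eq:late} still holds. In either
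case,
\[
E\setminus A\subseteq D_1\cup\cdots\cup D_{j-1}\cup G .
\]
The sets $B_1,\ldots,B_{j-1}$ and $K_{j-1}\setminus D_j$ are disjoint from each
other and from $A$. Summing \eqref{eq:early} and \eqref{eq:late} therefore
completes Step 2.

Since $\kappa<1$, the two steps give
\[
\gamma(E)\le\gamma(A)+\kappa(1-\gamma(A))\le\beta+\kappa(1-\beta)=2\beta .
\]

\noindent(ii). We may take all $\sigma_i=1$. Fix $t_0>c$ with
$\delta=g(t_0)-(t_0-c)/2>0$. Let $\theta_1=\delta$, and let $\theta_i=g(t_0)$
for $i\ge2$. For $0<\varepsilon<1$ put
\[
Z_i=\sqrt{1-\varepsilon^2}\,V+\varepsilon Y_i,
\]
where $V,Y_1,Y_2,\ldots$ are independent standard normal variables. Let $\tau$
be the first index $i\ge2$ with $T_i\notin(c,t_0)$. It is almost surely finite.
A false claim is made on each of the disjoint events
\begin{equation}\label{eq:bad}
\{T_1<-c\}\quad\text{and}\quad\{T_1>c,\ \tau\le n,\ T_\tau\ge t_0\}.
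\end{equation}
Indeed, on the second event step $\tau$ is reached and
$g(T_\tau)\ge g(t_0)=\theta_\tau$.

Put $a=c-g(t_0)$ and $b=t_0-g(t_0)$, so that $a<b$ and $(a+b)/2=c-\delta$. Given
$V$, the statistics are independent, and those with $i\ge2$ are identically
distributed. Hence $\Pr(T_\tau\ge t_0\mid V)=p_+/(p_++p_-)$, where
\[
p_+=\Phi\Big(\frac{\sqrt{1-\varepsilon^2}\,V-b}{\varepsilon}\Big),\qquad
p_-=\Phi\Big(\frac{a-\sqrt{1-\varepsilon^2}\,V}{\varepsilon}\Big).
\]
If $V>c-\delta$, then $a-V<\min(0,V-b)$, so $p_-/p_+\to0$ as
$\varepsilon\to0$. For such $V$ we also have $\Pr(T_1>c\mid V)\to1$. Let
$n\to\infty$ and then $\varepsilon\to0$ in \eqref{eq:bad}. By bounded
convergence, the supremum of the smFWER is at least
\[
\Phi(-c-\delta)+\Pr(V>c-\delta)=\Phi(-\delta-c)+\Phi(\delta-c).
\]
This expression equals $\alpha$ at $\delta=0$ and is continuous and strictly
increasing for $\delta\ge0$. Taking the supremum over $t_0$ proves the
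result.~\qed

\bigskip

\noindent{\sc Proof of Corollary \ref{cor:asy}.} Fix $0<\varepsilon<c$. By
Skorokhod's representation theorem, we may construct the experiments together
with $Z\sim N(0,R)$ so that, with probability tending to one,
\[
|(X_i-\theta_i)/\sigma_i-Z_i|+c\,|s_i/\sigma_i-1|\le\varepsilon
\quad\text{for all }i.
\]
On this event the interval $X_i\pm cs_i$ contains the interval
$\theta_i+\sigma_iZ_i\pm(c-\varepsilon)\sigma_i$. Hence every claim that is made
is implied by a claim of the half limit rule applied to the estimates
$\theta_i+\sigma_iZ_i$ with critical value $c-\varepsilon$. Theorem
\ref{thm:two}(i) gives $\limsup\mathrm{smFWER}\le2\Phi(\varepsilon-c)$. Let
$\varepsilon\to0$.~\qed

\bigskip

\noindent{\sc Proof of Theorem \ref{thm:one}.} Fix $\theta$, and call a sample
\emph{bad} if $L_i>\theta_i$ for some $i$. Take two bad samples, with limits
$\ell,\ell'$ and Hsu--Berger bounds $h,h'$. Any two vectors of the form
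\eqref{eq:hb} are comparable, so we may label the samples so that
$h\le h'\le\ell'$. Since the first sample is bad, there is an index $i$ with
$\ell_i+h_i>2\theta_i$. Thus, \emph{for any two bad samples there is an $i$ with}
\begin{equation}\label{eq:pair}
(\ell_i-\theta_i)+(\ell_i'-\theta_i)>0 .
\end{equation}
We show that in each model a set of samples with this property has probability
at most $\alpha$.

\emph{Assumption \ref{as:normal}.} Condition on $(\xi,S)$ and write
$Z_i=\langle u_i,z\rangle$ as before. Then \eqref{eq:pair} says that
$\langle u_i,z+z'\rangle>2cS/\xi$. By Lemma \ref{lem:anti}, the conditional
probability of a bad sample is at most $\Phi(-cS/\xi)$, whose expectation is
$\alpha$.

\emph{Assumption \ref{as:t}.} Let $v_1,\ldots,v_n$ be the columns of a
$(\nu+1)\times n$ matrix with independent $N(0,\Sigma)$ rows. Let $\omega$ be
independent of this matrix and uniform on the unit sphere of $\R^{\nu+1}$. By
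rotation invariance of the matrix, the variables
\[
X_i-\theta_i=\langle\omega,v_i\rangle,\qquad
\nu s_i^2=\|v_i\|^2-\langle\omega,v_i\rangle^2,\qquad i=1,\ldots,n,
\]
have the required joint distribution. Now condition on the $v_i$, which are
almost surely nonzero. Put
\[
\psi_i(\omega)=\arcsin\frac{\langle\omega,v_i\rangle}{\|v_i\|},\qquad
a=\arctan\frac{c}{\sqrt\nu}\in(0,\pi/2).
\]
Then $\ell_i-\theta_i=\|v_i\|\sin(\psi_i-a)/\cos a$. For two bad points
$\omega,\omega'$, write $\psi=\psi_i(\omega)$ and $\psi'=\psi_i(\omega')$, with
$i$ as in \eqref{eq:pair}. That inequality becomes
\[
\sin\Big(\frac{\psi+\psi'}2-a\Big)\cos\Big(\frac{\psi-\psi'}2\Big)>0 .
\]
The cosine is nonnegative, and the argument of the sine lies in $(-\pi,\pi/2)$.
Hence $\psi+\psi'>2a$. The latitude $\psi_i$ is odd and is $1$-Lipschitz for the
geodesic distance, so the distance from $\omega$ to $-\omega'$ exceeds $2a$. The
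$a$-neighborhood of the bad set is therefore disjoint from its reflection, and
has measure at most $1/2$.

The cap $\{\psi_1>a\}$ has measure $\Pr(t_\nu>c)=\alpha$, and its
$a$-neighborhood is a hemisphere. Any larger cap has an $a$-neighborhood of
measure greater than $1/2$. By spherical isoperimetry, the bad set has measure
at most $\alpha$.

\emph{Assumption \ref{as:sign}.} We may write $V_k=\theta+e_k\eta_k$, where
$e$ is uniform on $\{-1,1\}^N$ and independent of the vectors $\eta_k$.
Condition on the $\eta_k$. For two bad sign vectors $e,e'$, take $i$ as in
\eqref{eq:pair}. At most $r$ indices $k$ satisfy $e_k\eta_{ki}<\ell_i-\theta_i$,
and at most $r$ satisfy $e_k'\eta_{ki}<\ell_i'-\theta_i$. Every other index has
$(e_k+e_k')\eta_{ki}>0$, and hence $e_k=e_k'$. So the bad set has Hamming
diameter at most $2r$. Since $\alpha<1/2$, we have $2r<N$. By Kleitman's
theorem, the probability of the bad set is at most
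$2^{-N}\sum_{k=0}^r\binom Nk\le\alpha$.~\qed

\bigskip

\noindent{\sc Proof of Theorem \ref{thm:opt}.} Write $X=\theta+Z$. We use two
observations. If $\theta_k<M_k(x)$ for some $k$, then by monotonicity coverage
fails on the event $\{X\ge x\}$. If $\theta_m<0$, then coverage fails whenever
$H_m$ is rejected. In each construction below, the coordinates that are not
mentioned are independent of each other and of the rest, and their means tend
to $+\infty$.

\emph{Indices $k\ge m$.} Suppose that $M_m(x)>x_m-c$, and take $\theta_m$
strictly between these two numbers. Then
$\Pr(X\ge x)\to\Phi(\theta_m-x_m)>\alpha$, which contradicts validity. Next
suppose that $M_k(x)>-\infty$ for some $k>m$. Take $\theta_k<M_k(x)$, take $Z_k$
independent of $Z_m$, and let $\theta_m\uparrow0$. In the limit the probability
of noncoverage is at least
\[
\Pr(Z_m>c)+\Pr(x_m\le Z_m\le c)\Pr(X_k\ge x_k)>\alpha ,
\]
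again a contradiction. This proves both parts for $k\ge m$.

\emph{Indices $i<m$.} Suppose that $0<\mu<M_i(x)$. Take $\theta_i=\mu$ and let
$\theta_m\uparrow0$. In the limit, validity gives
\[
\Pr\big(\{Z_i>c-\mu,\ Z_m>c\}\cup\{Z_i\ge x_i-\mu,\ x_m\le Z_m\le c\}\big)
\le\alpha .
\]
The two events are disjoint and $\Pr(Z_m>c)=\alpha$. Therefore
\begin{equation}\label{eq:need}
\Pr(Z_i\ge x_i-\mu,\ x_m\le Z_m\le c)\le\Pr(Z_i\le c-\mu,\ Z_m>c)
\end{equation}
for every distribution of $(Z_i,Z_m)$ that the class permits.

(i). Suppose that $M_i(x)>(x_i-c)/2$, and choose $\mu$ strictly between these
numbers. Then $d=x_i-\mu-c<\mu$. Choose $b$ with $\max(d,0)<b<\mu$, and put
$\eta=\min(c-x_m,\,b-d)>0$. For $0<\varepsilon\le1/2$ let
\[
Z_i=V+\varepsilon Y,\qquad Z_m=V-\varepsilon Y,
\]
where $V\sim N(0,1-\varepsilon^2)$ and $Y\sim N(0,1)$ are independent. The
right side of \eqref{eq:need} is at most
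$\Pr(Z_i-Z_m<-\mu)=\Phi(-\mu/(2\varepsilon))$. The event on the left side
contains
\[
\{b\le2\varepsilon Y\le\mu,\ c-\eta\le Z_m\le c\}.
\]
Given any value of $2\varepsilon Y$ in $[b,\mu]$, the second condition has
probability at least some $k_0>0$ that does not depend on that value or on
$\varepsilon$. So the left side is at least
$k_0\{\Phi(-b/(2\varepsilon))-\Phi(-\mu/(2\varepsilon))\}$. Since $0<b<\mu$,
this violates \eqref{eq:need} for small $\varepsilon$.

(ii). Suppose that $M_i(x)>0$, and choose $\mu\in(0,M_i(x))$. Take bounded
intervals $I\subset(x_i,\infty)$ and $J\subset(\max(x_m,c-\mu),c)$ of equal
positive normal measure. Let $Z_m$ be the image of $Z_i$ under a map that
preserves the standard normal measure, interchanges $I$ and $J$, and fixes all
other points. Then $Z_m>c$ implies $Z_i>c-\mu$, so the right side of
\eqref{eq:need} is zero. The left side is at least $\Pr(Z_i\in I)>0$, a
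contradiction.~\qed

\bigskip

\noindent{\sc Proof of Proposition \ref{prop:split}.} Some set gives positive
weight to two indices $i$ and $j$. By monotonicity, $v_i=w_i(\{i,j\})$ and
$v_j=w_j(\{i,j\})$ are positive. Let $c_i=\Phi^{-1}(1-\alpha v_i)$ and
$c_j=\Phi^{-1}(1-\alpha v_j)$. Take $\theta_i>c_i+c_j$, $\theta_j=0$ and
$R_{ij}=-1$, so that $X_i+X_j=\theta_i$. Let all other means tend to $+\infty$.
With probability tending to one, every other statistic then exceeds all the
finite critical values. We argue on this event.

Let $I$ be the final set of unrejected hypotheses. Only $i$ and $j$ can have
positive weight in $I$. If both belong to $I$, their weights sum to one and are
at most $v_i$ and $v_j$, so they equal $v_i$ and $v_j$. This is impossible,
because $X_i+X_j>c_i+c_j$ would allow a further rejection. So at most one of the
two remains, and if one does, it has weight one. Thus $H_j$ is rejected whenever
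$X_j>c$, and $H_i$ is rejected whenever $X_i>c$.

If $g$ is unbounded, choose $t>\theta_i$ with $g(t)\ge\theta_i$. A false claim
is made when $X_j>c$, and also when $X_i\ge t$. These events are disjoint, since
the second implies $X_j<0$. In the limit, the probability of a false claim is at
least $\alpha+\Phi(\theta_i-t)>\alpha$.~\qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Bakry, D. and Ledoux, M. (1996). L\'evy--Gromov's isoperimetric inequality for
an infinite dimensional diffusion generator. \emph{Invent. Math.} 123, 259--281.

Benjamini, Y., Madar, V. and Stark, P. B. (2013). Simultaneous confidence
intervals uniformly more likely to determine signs. \emph{Biometrika} 100,
283--300.

Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space.
\emph{Invent. Math.} 30, 207--216.

Brannath, W., Kluge, L. and Scharpenberg, M. (2024). Informative simultaneous
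confidence intervals for graphical test procedures. arXiv:2402.13719.

Finner, H. (1999). Stepwise multiple test procedures and control of directional
errors. \emph{Ann. Statist.} 27, 274--289.

Grandhi, A., Guo, W. and Romano, J. P. (2016). Control of directional errors in
fixed sequence multiple testing. arXiv:1602.02345.

Guilbaud, O. (2008). Simultaneous confidence regions corresponding to Holm's
step-down procedure and other closed-testing procedures. \emph{Biom. J.} 50,
678--692.

Hsu, J. C. and Berger, R. L. (1999). Stepwise confidence intervals without
multiplicity adjustment for dose-response and toxicity studies.
\emph{J. Amer. Statist. Assoc.} 94, 468--482.

Kleitman, D. J. (1966). On a combinatorial conjecture of Erd\H{o}s.
\emph{J. Combin. Theory} 1, 209--214.

Kluge, L. and Brannath, W. (2026). Informative simultaneous confidence
intervals for graphical group sequential test procedures. arXiv:2605.12103.

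Ledoux, M. (2001). \emph{The Concentration of Measure Phenomenon}. American
Mathematical Society, Providence.

Maurer, W., Hothorn, L. and Lehmacher, W. (1995). Multiple comparisons in drug
clinical trials and preclinical assays: a-priori ordered hypotheses. In
\emph{Biometrie in der Chemisch-Pharmazeutischen Industrie} 6, 3--18. Fischer,
Stuttgart.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions.
\emph{Acta Sci. Math. (Szeged)} 34, 335--343.

Schmidt, S. and Brannath, W. (2014). Informative simultaneous confidence
intervals in hierarchical testing. \emph{Methods Inf. Med.} 53, 278--283.

Shaffer, J. P. (1980). Control of directional errors with stagewise multiple
test procedures. \emph{Ann. Statist.} 8, 1342--1347.

Strassburger, K. and Bretz, F. (2008). Compatible simultaneous lower confidence
bounds for the Holm procedure and other Bonferroni-based closed tests.
\emph{Stat. Med.} 27, 4914--4927.

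Sudakov, V. N. and Tsirelson, B. S. (1974). Extremal properties of half-spaces
for spherically invariant measures. \emph{Zap. Nauchn. Sem. LOMI} 41, 14--24.

\endgroup
\end{document}
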